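# What nearest neighbor distances reveal about randomness on flat and curved spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tests of uniformity and of complete spatial randomness use only nearest neighbor distances. We ask whether the joint law of all these distances identifies the null model when the points may be dependent. Among stationary point processes in $\mathbb R^m$, the distance sequences from $q$ fixed centers characterize the Poisson process if and only if $q\ge m$. Among isometry invariant processes with finite third moments, one center determines the moment measures up to order three but, if $m\ge2$, not the fourth. The missed structure can be large. For $m\ge2$ we construct a mixing, isometry invariant process whose distance sequence, from any location or from a typical point, has exactly the Poisson law. Yet a window of radius $L$ contains, with high probability, an evenly spaced, nearly straight filament of $L^c$ points if $m\ge3$, and of $\exp(c(\log L)^{1/3})$ points if $m=2$. Poisson filaments have $O(\log L)$ points. On the cube and the sphere we give an exchangeable alternative, detectable with exponentially small error, against which each Ebner–Henze–Yukich test with fixed parameters has asymptotic power equal to its level.

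## 1 Introduction and summary

Nearest neighbor distances are a standard tool for deciding whether a point pattern is random. They underlie the tests of Clark and Evans [8] and of Bickel and Breiman [6], the $F$-, $G$- and $J$-functions of spatial statistics (see [13]), and the nearest neighbor distributions used in cosmology (see [3]). To test whether $X_1,\dots,X_n$ have the uniform density $f_0$ on an $m$-dimensional manifold, Ebner, Henze and Yukich [10] use

$$T_{n,J}^{(\alpha)}:=\sum_{i=1}^n\sum_{k=1}^J\big(nv_mf_0R_{ik}^m\big)^\alpha .$$

Here $R_{ik}$ is the distance from $X_i$ to its $k$th nearest neighbor, and $v_m$ is the volume of the unit ball in $\mathbb R^m$. Their consistency theory concerns independent observations, but one of the best results in their simulations is against a cluster model with dependent points. This raises a basic question. If all powers, all neighbors, and indeed all functions of the list of distances are allowed, does every departure from randomness become visible?

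To be specific, let $\Phi$ be a point process in $\mathbb R^m$. The *distance sequence* from a center $z$ is

$$D(z):=\sum_{x\in\Phi}\delta_{|x-z|}.$$

It lists all nearest neighbor distances from $z$. Call two processes *$q$-equivalent* if, for all $z_1,\dots,z_q$, the vector $(D(z_1),\dots,D(z_q))$ has the same law under both. Let $\mathcal H$ denote the Poisson process of unit intensity. We ask which processes are $q$-equivalent to $\mathcal H$.

Several weaker summaries are known not to characterize $\mathcal H$. Poisson counts in all Borel sets suffice (Rényi [18]), but Poisson counts in intervals or in planar convex sets do not (see [15], [16], [19]). Baddeley and Silverman [2] matched the second-order structure, and moments of any finite order can be matched too (see the appendix of [11]). Closest to our question, Bedford and van den Berg [4] showed on the line that $J\equiv1$ does not imply the Poisson property. These examples match selected marginals or moments. We match the joint law of the entire distance sequence, which turns out to be impossible on the line and possible in every higher dimension.

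Section 2 states the results and proves the positive ones. Section 3 contains the constructions. The main one exchanges one random cluster for another with the same distance laws, and thereby hides long filaments in a Poisson background. Open problems are collected in Section 4.

## 2 Main results

Throughout, distances are Euclidean, $B(x,r)$ is an open ball, and $c,C$ are positive constants that may change from line to line.

**Theorem 1.** *Let $m,q\ge1$.*

*(a) If $q\ge m$, every stationary point process in $\mathbb R^m$ that is $q$-equivalent to $\mathcal H$ has the law of $\mathcal H$.*

*(b) If $q<m$, there is an isometry invariant process with finite range of dependence that is $q$-equivalent to $\mathcal H$ and has a different factorial moment measure of order $2q+2$.*

**Theorem 2.** *If two isometry invariant point processes in $\mathbb R^m$ with locally finite third moments are $1$-equivalent, then their factorial moment measures of orders $1$, $2$ and $3$ agree.*

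*Remarks.* (i) By Theorem 1(b) with $q=1$, order three is best possible for all $m\ge2$.

(ii) By Lemma 1 below, $q$-equivalence to $\mathcal H$ extends to centers that are points of the process. So a stationary process that is $1$-equivalent to $\mathcal H$ has the Poisson $F$-, $G$-, $J$- and $K$-functions, and the Poisson joint law of all neighbor distances of the typical point.

Fix $\varepsilon>0$. A *$k$-filament* is a set of points $y_1,\dots,y_k$ with $|y_i-a-i\varepsilon u|<\varepsilon/4$ for all $i$, for some $a\in\mathbb R^m$ and some unit vector $u$. Let $\Lambda_L(\Phi)$ be the largest $k$ such that $\Phi\cap B(0,L)$ contains a $k$-filament.

**Theorem 3.** *Let $m\ge2$ and $\varepsilon>0$. There are $c>0$ and a mixing, isometry invariant process $\Phi$, $1$-equivalent to $\mathcal H$, such that with probability tending to one as $L\to\infty$,*

$$\Lambda_L(\Phi)\ge\begin{cases}L^c,& m\ge3,\\ \exp\big(c(\log L)^{1/3}\big),& m=2.\end{cases}$$

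*In contrast, $\Lambda_L(\mathcal H)\le C\log L$ with probability tending to one.*

*Remark.* The spacing $\varepsilon$ may be arbitrarily small compared with typical interpoint distances. Nevertheless, by Lemma 1 and the ergodic theorem, the spatial average of every integrable nearest neighbor distance score of $\Phi$ converges to its Poisson value.

We now return to the setting of [10].

**Theorem 4.** *Let $m\ge1$ and $p\ge2$, and let $P_0$ be the uniform law on $\mathcal M=[0,1]^m$ or on the unit sphere $\mathcal M=\mathcal S^m$. For large $n$ there are exchangeable laws $Q_n$ on $\mathcal M^n$ with the following properties.*

*(a) The distance sequences from any $m-1$ centers, each a fixed point or a sample point, have the same joint law under $Q_n$ as under $P_0^n$. So do any $p$ of the variables $R_{ik}$.*

*(b) For fixed $\alpha>0$ and $J$, the statistic $T_{n,J}^{(\alpha)}$, standardized by its null mean and variance, is asymptotically standard normal under $Q_n$. Hence the power of the one- or two-sided test tends to its level.*

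*(c) Some test of $P_0^n$ against $Q_n$ has level at most $e^{-cn}$ and power one.*

*Remark.* By (a), the first $p$ moments of $T_{n,J}^{(\alpha)}$ equal their null values for all $\alpha>0$ and all $J<n$. If $m\ge3$, every square integrable statistic $\sum_i\varphi(R_{i1},\dots,R_{i,n-1})$ has its null mean and variance.

The failure of identifiability does not depend on symmetries of the space.

**Theorem 5.** *Let $\mathcal M\subset\mathbb R^d$ be a $C^1$ submanifold of dimension $m\ge2$. Let $f_0$ be a density on $\mathcal M$ that is bounded away from zero on some nonempty open set. For each $n\ge\binom{d+1}{m-1}$ there is a symmetric density on $\mathcal M^n$, different from $f_0^{\otimes n}$, whose sample is $(m-1)$-equivalent to an i.i.d. sample from $f_0$, with centers ranging over $\mathbb R^d$.*

**Lemma 1.** *If $\Phi$ is $q$-equivalent to $\mathcal H$, then for every measurable $F\ge0$,*

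$$\mathbb E\sum_{x_1,\dots,x_q\in\Phi}F\big(x_1,\dots,x_q,D(x_1),\dots,D(x_q)\big)$$

*has the same value as for $\mathcal H$.*

*Proof.* It suffices to treat bounded continuous $F$ with bounded support in the $x_j$, using the vague topology for the $D(x_j)$. The map $z\mapsto D(z)$ is continuous, so the sum is the limit as $\delta\to0$ of

$$\int F\big(z_1,\dots,z_q,D(z_1),\dots,D(z_q)\big)\prod_{j=1}^q\frac{D(z_j)([0,\delta])}{v_m\delta^m}\,dz_1\cdots dz_q .$$

By Fubini's theorem these integrals have the same expectations as for $\mathcal H$. They are bounded by a constant times the $q$th power of the number of points in a fixed ball. That number is Poisson, so dominated convergence applies. $\square$

*Proof of Theorem 1(a).* Let $R_k(z)$ be the $k$th smallest distance from $z$. The numbers $R_k(0)$ are a.s. distinct, since $D(0)$ has the same law as for $\mathcal H$. Hence the $k$th nearest point $x^{(k)}$ to the origin has coordinates

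$$x_j^{(k)}=\lim_{\delta\to0}\frac{R_k(0)^2-R_k(\delta e_j)^2}{2\delta},\qquad j=1,\dots,m-1 .$$

Only the $m$ centers $0,\delta e_1,\dots,\delta e_{m-1}$ occur here. Therefore the folded process $\{(x_1,\dots,x_{m-1},|x_m|):x\in\Phi\}$ has the same law as for $\mathcal H$. It is Poisson with intensity $2$ on a half-space.

It remains to unfold. Let $\sigma$ change the sign of the last coordinate. Let $f\ge0$ be continuous with compact support, and put $f_t:=f(\cdot-te_m)$ and $\Phi(f):=\sum_{x\in\Phi}f(x)$. For large $t$, the law of the folded process and stationarity give

$$\exp\Big(-2\int(1-e^{-f})\Big)=\mathbb E\,e^{-\Phi(f_t)-\Phi(f_t\circ\sigma)}=\mathbb E\,e^{-\Phi(f_{2t})}e^{-\Phi(f\circ\sigma)} .$$

Let $\mathcal I$ be the $\sigma$-field of events invariant under translations along $e_m$. Averaging over $t$ and using the mean ergodic theorem, we see that the left side equals

$$\mathbb E\Big[\mathbb E\big(e^{-\Phi(f)}\mid\mathcal I\big)\,\mathbb E\big(e^{-\Phi(f\circ\sigma)}\mid\mathcal I\big)\Big].$$

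Let $P_\omega$ be the conditional law of $\Phi$ given $\mathcal I$, and let $*$ denote independent superposition. We have shown that the Poisson law of intensity $2$ is a mixture of the laws $P_\omega*\sigma P_\omega$. These laws are invariant under translations along $e_m$. The Poisson law is ergodic under these translations, hence extreme among invariant laws. So almost every $P_\omega*\sigma P_\omega$ equals it.

Raikov's theorem [14] says that independent nonnegative integer variables with a Poisson sum are Poisson. Thus under $P_\omega$ the process is simple, has Poisson counts in all bounded Borel sets, and has an intensity measure $\mu_\omega$ such that $\mu_\omega+\sigma\mu_\omega$ is twice Lebesgue measure. By Rényi's theorem (see [12], [18]) it is a Poisson process. Finally, $\mu_\omega$ is invariant under translations along $e_m$, so $\sigma\mu_\omega=\mu_\omega$. Hence $\mu_\omega$ is Lebesgue measure. $\square$

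*Proof of Theorem 2.* For $s_1,s_2,s_3>0$, the law of $D(0)$ determines

$$\mathbb E\sum^{\ne}_{x_1,x_2,x_3\in\Phi}\exp\Big(-\sum_is_i|x_i|^2\Big),\tag{2.1}$$

which is finite by stationarity and the moment assumption. In the coordinates $(x_1,x_2-x_1,x_3-x_1)$, the third factorial moment measure is $dx_1\otimes M$, where $M$ is invariant under $O(m)$. Put $S:=s_1+s_2+s_3$. Integrating out $x_1$ turns (2.1) into

$$(\pi/S)^{m/2}\int\exp\Big(-\sum_{i<j}a_{ij}|x_i-x_j|^2\Big)\,dM,\qquad a_{ij}:=s_is_j/S .$$

Every positive triple $(a_{12},a_{13},a_{23})$ occurs. Indeed, by the star–triangle transformation we may take $s_1=(a_{12}a_{13}+a_{12}a_{23}+a_{13}a_{23})/a_{23}$, and symmetrically for $s_2,s_3$.

By uniqueness of Laplace transforms, the image of $M$ under the three side lengths is determined. Side lengths determine a triangle up to isometry, so $M$ is determined. The same computation with two points, or one, gives the lower orders. $\square$

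## 3 Constructions

### 3.1 Euclidean space

We first turn local modifications into a stationary process. Let $r_\ell\ge2^\ell$ be a finite or infinite increasing sequence. Let $Q_\ell$ be the law of a point process in $B(0,r_\ell)$ that is $q$-equivalent to $\mathcal H\cap B(0,r_\ell)$.

For each $\ell$, place balls of radius $r_\ell$ at the points of an independent Poisson process of intensity $r_\ell^{-2m}$. Keep a ball if it meets no other ball of equal or larger radius. The kept balls are disjoint and locally finite. In each of them, replace $\mathcal H$ by an independent sample from the corresponding $Q_\ell$, transformed by a uniform element of $O(m)$ and translated into the ball.

The resulting process $\Phi$ is isometry invariant. It is mixing, being a translation equivariant function of a stationary marked Poisson process. Given the balls, $(D(z_1),\dots,D(z_q))$ is a sum of independent contributions, each with the same law as for $\mathcal H$. So $\Phi$ is $q$-equivalent to $\mathcal H$. A given ball of radius $r_\ell$ is kept with positive probability, and it is discarded with probability at most

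$$\sum_{j\ge\ell}v_m(2r_j)^mr_j^{-2m}\le C2^{-\ell}.\tag{3.1}$$

*Proof of Theorem 1(b).* Suppose a configuration in $B(0,1)$ has exactly $q+1$ points $y_1,\dots,y_{q+1}$, listed by strictly increasing norm. Let $u$ be the determinant formed by their first $q+1$ coordinates. For all other configurations put $u:=0$. Then $|u|\le1$. For $a\in\mathbb R^m$ and $\rho\in O(m)$, let $u_{a,\rho}$ be $u$ applied to the points of $B(a,1)$ in the coordinates $\rho^{-1}(x-a)$.

Use the single radius $r_1=7$, so that $\Phi$ has finite range of dependence. Choose independently a uniform unit vector $e$ and a uniform $\rho\in O(m)$. Given these, let $Q_1$ have density

$$1+u_{5e,\rho}\,u_{-5e,\rho}$$

with respect to the law of $\mathcal H\cap B(0,7)$.

Fix centers $z_1,\dots,z_q$, and let $V$ be the affine span of these centers and $5e$. Reflect each point of $B(5e,1)$ through $V$, independently with probability $1/2$. This preserves the Poisson law and all distances to $5e,z_1,\dots,z_q$. By multilinearity, averaging over the reflections replaces each point in the determinant by its projection on $V$. Since $\dim V\le q$, the average is zero. Hence $Q_1$ is a probability law, and it is $q$-equivalent to the Poisson law.

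To compare moments, let $f$ be continuous with compact support, and put

$$\phi_\rho(a):=\frac{e^{-v_m}}{(q+1)!}\int_{B(0,1)^{q+1}}u(y)\prod_if(a+\rho y_i)\,dy .$$

Since $u$ is odd in each $y_i$,

$$\mathbb E\Big[u_{a,\rho}\prod_{x\in\mathcal H\cap B(a,1)}(1+sf(x))\Big]=s^{q+1}\phi_\rho(a).$$

So the coefficient of $s^{2q+2}$ in $\mathbb E\prod_{x\in\Phi}(1+sf(x))$ differs from its Poisson value by a positive multiple of

$$\Gamma(f):=\mathbb E\int\phi_\rho(a)\phi_\rho(a+10e)\,da .$$

We must find $f$ with $\Gamma(f)\neq0$. By polarization, there is $g$ supported in the unit ball whose associated function $\phi^g$ is not identically zero. The Fourier transform of

$$\gamma(v):=\mathbb E\int\phi^g_\rho(a)\phi^g_\rho(a+10e-v)\,da$$

is $\mathbb E|\widehat{\phi^g_\rho}(\xi)|^2\cdot\mathbb E\,e^{10i\langle\xi,e\rangle}$, a product of two nonzero real analytic functions. So $\gamma(v)\ne0$ for some $v$. As $\phi^g_\rho$ vanishes outside $B(0,2)$, we have $\gamma(0)=0$ and $|v|\ge6$. For $f=g+g(\cdot-v)$ it follows that $\phi_\rho=\phi_\rho^g+\phi_\rho^g(\cdot-v)$ and $\Gamma(f)=2\gamma(v)\ne0$. $\square$

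### 3.2 Filaments

In this subsection $m\ge2$, $k$ is large, and constants depend only on $m$ and $\varepsilon$.

For finite measures on $(\mathbb R^m)^k$, write $\lambda\equiv\lambda'$ if, for every $z$, they have the same image under $(y_i)_i\mapsto(|y_i-z|)_i$. Write $\lambda\preceq\lambda'$ if $\lambda+\tau\equiv\lambda'$ for some measure $\tau\ge0$. This relation is transitive, and it is preserved by sums and positive multiples. If $B$ is a ball and $\lambda'$ is carried by $B^k$, then so is $\lambda+\tau$, as we see by taking $z$ to be the center of $B$.

The plan is to show that a filament is $\preceq$ a sum of diffuse clusters, and that these can be subtracted from the Poisson law. The first lemma rests on the symmetry of iterated spherical means in their two radii, familiar from Ásgeirsson's theorem [1].

**Lemma 2.** *Let $Y=(Y_1,\dots,Y_k)$ be random points. Independently of $Y$ and of each other, let $\rho$ be uniform in $O(m)$, let $\theta$ be a uniform direction, and let $t$ have the law of the angle between $\theta$ and a fixed direction. Given these variables, construct independently for each $i$:*

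- *$Y_i^-$, by applying to $\rho Y_i$ a uniform orthogonal map fixing $\theta$;*
- *$Y_i^+$, uniformly among the points of norm $|Y_i|$ at angle $t$ from $\rho Y_i$.*

*Then the laws $\lambda^\pm$ of $Y^\pm$ satisfy $\lambda^+\equiv\lambda^-$.*

*Proof.* Let $\zeta$ be the direction of a center $z$. Both operations preserve norms, so it suffices to compare the angles to $\zeta$, jointly with the norms.

Let $K(a,b)$ be the law of $\arccos(\cos a\cos b+W\sin a\sin b)$, where $W$ is one coordinate of a uniform point of $\mathcal S^{m-2}$. Then $K(a,b)=K(b,a)$. By the spherical law of cosines, the angles to $\zeta$ are conditionally independent, with laws

$$K\big(\angle(Y_i,\rho^{-1}\theta),\angle(\theta,\zeta)\big)\ \text{ for }Y^-,\qquad K\big(t,\angle(Y_i,\rho^{-1}\zeta)\big)\ \text{ for }Y^+ .$$

Since $\rho^{-1}\theta$ is uniform and independent of $\theta$, the triples $(Y,\rho^{-1}\theta,\angle(\theta,\zeta))$ and $(Y,\rho^{-1}\zeta,t)$ have the same law. $\square$

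Fix collinear points $x_1,\dots,x_k$ with spacing $\varepsilon$. Let $\pi$ be a probability measure on isometries, and let $\eta\in[\varepsilon/8,\varepsilon/4]$. Denote by $\lambda_i[\pi,\eta]$ the density of a uniform point of $B(gx_i,\eta)$, where $g$ has law $\pi$. Put

$$\lambda[\pi,\eta]:=\bigotimes_{i=1}^k\lambda_i[\pi,\eta].$$

The measure $\lambda^0:=\lambda[\delta_{\rm id},\varepsilon/8]$ is carried by $k$-filaments. Since the balls $B(x_i,\eta)$ are disjoint, we always have

$$\sum_i\lambda_i[\pi,\eta]\le b:=\big(v_m(\varepsilon/8)^m\big)^{-1}.$$

A *turn* of $\pi$ about a point $o$ is the law of $\rho hg$. Here $g$ has law $\pi$, $\rho$ is a fixed isometry fixing $o$, and $h$ is independent of $g$ and uniform among the isometries that fix a given line through $o$ pointwise.

**Lemma 3.** *Suppose all points $gx_i$, with $g$ in the support of $\pi$, lie within distance $R\ge1$ of $o$. Then there are at most $(kR)^C$ turns $\pi^\omega$ of $\pi$ about $o$ such that*

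$$\lambda[\pi,\eta]\preceq(kR)^C\sum_\omega\lambda\big[\pi^\omega,(1+1/k)^2\eta\big].$$

*Proof.* Take $o=0$ and $\eta':=(1+1/k)\eta$. We use the following fact: if $|x-x'|+|y-y'|\le\eta/k$, the uniform density on $B(x,\eta)$ at $y$ is at most $(1+1/k)^m$ times the uniform density on $B(x',\eta')$ at $y'$. Over $k$ coordinates, these factors multiply to at most $e^m$.

Apply Lemma 2 with $Y$ of law $\lambda[\pi,\eta']$. Given $(\rho,t)$, the density of $Y_i^+$ at $y$ is the average of the density of $\rho Y_i$ over the points of norm $|y|$ at angle $t$ from $y$. With probability at least $(kR)^{-C}$, both $t$ and $\|\rho-I\|$ are at most $c/(kR)$. On this event the fact above applies, and therefore

$$\lambda[\pi,\eta]\le(kR)^C\lambda^+ .$$

On the other hand, $\lambda^-$ is a mixture of measures $\lambda[\pi',\eta']$, where $\pi'$ runs through turns. A turn is specified by two orthogonal maps: $\rho$, and a map taking a reference line to the given line. Replace both by the nearest elements of a $c/(kR)$-net of $O(m)$. There are at most $(kR)^C$ resulting turns $\pi^\omega$, and the same fact gives

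$$\lambda^-\le e^m\sum_\omega\lambda[\pi^\omega,(1+1/k)\eta'].$$

Now use $\lambda^+\equiv\lambda^-$. $\square$

Call a product of probability densities $\lambda_1,\dots,\lambda_k$ *diffuse* if, for some set $I$ of at most $C\log k$ indices,

$$\sum_i\lambda_i\le b,\qquad\sum_{i\notin I}\lambda_i\le\frac16,\qquad\int\Big(\sum_i\lambda_i\Big)^2\le C\log k .\tag{3.2}$$

**Lemma 4.** *Put $N_k:=k^C$ if $m\ge3$, and $N_k:=\exp(C(\log k)^3)$ if $m=2$. There are at most $N_k$ diffuse products $\lambda^\omega$, carried by $B(0,N_k)^k$, with $\lambda^0\preceq N_k\sum_\omega\lambda^\omega$.*

*Proof for $m\ge3$.* Take $x_i=\varepsilon(k,k+i,0,\dots,0)$ and apply Lemma 3 once, with $o=0$. Consider a turn, with densities $\lambda_i$, and let $s_i$ be the distance from $x_i$ to its line.

The norms $|x_i|$ differ by at least $\varepsilon/\sqrt2$, so the $\lambda_i$ have disjoint supports. The point $hx_i$ is uniform on a sphere of radius $s_i$ and dimension $m-2\ge1$. Hence $\|\lambda_i\|_\infty\le C/(1+s_i)$.

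The triangle inequality for sines of angles between lines gives

$$\varepsilon^2k|i-j|=|x_i\wedge x_j|\le|x_i|s_j+|x_j|s_i\le3\varepsilon k(s_i+s_j).$$

If $i_0$ minimizes $s_i$, then $s_i\ge\varepsilon|i-i_0|/6$. Thus $\|\lambda_i\|_\infty\le C/(1+|i-i_0|)$, and (3.2) follows.

*Proof for $m=2$.* Now a turn only adds a mirror image, so we iterate. We control overlaps as in Córdoba's estimate for tubes in different directions [9].

Take $x_i=i\varepsilon e_1$. After $j$ steps, each $\pi$ will be uniform on a list $g_1,\dots,g_N$ with $N=2^j$. The $\varepsilon$-neighborhoods of all $g_ax_i$ will lie in $B(0,R_j)$, where $R_j:=(3k)^j(1+(k+1)\varepsilon)$.

Let $A(g,g')$ be the number of pairs $(i,i')$ with $|gx_i-g'x_{i'}|\le\varepsilon/2$. If the two lines form an angle $\vartheta$, then

$$A(g,g')\le4\min(k,1/|\sin\vartheta|).$$

Put $E_j:=\sum_{a\ne a'}A(g_a,g_{a'})$. We choose the next point as $o=kR_j(\cos\varphi,\sin\varphi)$, with $\varphi$ depending on the list.

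Let $\sigma$ be the reflection in any line through $o$. If this line misses $B(0,R_j)$, then all $A(g_a,\sigma g_{a'})$ vanish. Otherwise its direction is within $2/k$ of $\varphi$. Writing $\varphi_a$ for the direction of the $a$th copy, we get in both cases

$$\sum_{a,a'}A(g_a,\sigma g_{a'})\le C\sum_{a,a'}\min\big(k,1/|\sin(2\varphi-\varphi_a-\varphi_{a'})|\big).$$

The average of the right side over $\varphi$ is at most $C4^j\log k$. Choose $\varphi$ for which it does not exceed its average. Then every turn about $o$ has

$$E_{j+1}\le2E_j+2C4^j\log k .$$

Since $E_0=0$, induction gives $E_j\le C4^j\log k$.

Perform $\lceil\log_2k\rceil$ steps. For large $k$ the radius $\eta$ grows by a factor less than $2$, so it stays below $\varepsilon/4$. Each step contributes a factor at most $\exp(C(\log k)^2)$ to the coefficient and to the number of terms. This gives the stated $N_k$. At the end $N\ge k$, and so

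$$\int\Big(\sum_i\lambda_i\Big)^2\le bN^{-2}(Nk+E_j)\le C\log k .$$

It remains to choose $I$. Fix $j_0$ with $2^{-j_0}b\le1/6$. Let $I$ consist of the indices occurring in the pairs counted by $E_{j_0}$, so that $|I|\le C\log k$. At step $j_0$, the balls $B(g_ax_i,\varepsilon/4)$ with $i\notin I$ are disjoint. Hence $\sum_{i\notin I}\lambda_i\le1/6$ at that step, for every $\eta\in[\varepsilon/8,\varepsilon/4]$. Later steps average over isometries, which preserves this bound. $\square$

Let $P$ be the law of $\mathcal H\cap B(0,N_k)$. For a measure $\Psi$ on configurations, $\lambda*\Psi$ denotes the image of $\lambda\otimes\Psi$ under superposition.

**Lemma 5.** *For every diffuse product $\lambda$ carried by $B(0,N_k)^k$ there is a function $\psi>0$ on configurations such that*

$$\lambda*(\psi P)\le P\qquad\text{and}\qquad\int\psi^{-1}\,dP\le k^C .$$

*Proof.* Put $\delta_i:=1$ for $i\notin I$ and $\delta_i:=\min(1,1/(6b))$ for $i\in I$. Then $G:=\sum_i\delta_i\lambda_i\le1/3<1/e$. So there is a function $w$ with values in $[0,1]$ and $we^{-w}=G$. For a configuration $\xi$, put

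$$\psi(\xi):=e^k\Big(\prod_i\delta_i\Big)e^{-\xi(w)},\qquad \xi(w):=\sum_{x\in\xi}w(x).$$

By the multivariate Mecke formula (see [12]), the density of $\lambda*(\psi P)$ with respect to $P$ is

$$\sum^{\ne}_{y_1,\dots,y_k\in\xi}\psi(\xi\setminus\{y_1,\dots,y_k\})\prod_i\lambda_i(y_i)\le e^{k-\xi(w)}\prod_i\xi(\delta_i\lambda_ie^w).$$

Since $x\le e^{x-1}$, the last product is at most $\exp(\xi(Ge^w)-k)=\exp(\xi(w)-k)$. So the density is at most one.

Moreover, $e^w-1\le G+CG^2$ and $\int G\le k$. Therefore (3.2) gives

$$\int\psi^{-1}dP=e^{-k}\Big(\prod_i\delta_i^{-1}\Big)\exp\int(e^w-1)\le C^{|I|}\exp\Big(C\int G^2\Big)\le k^C.\qquad\square$$

*Proof of Theorem 3.* Take the measures $\lambda^\omega$ of Lemma 4, and their functions $\psi^\omega$ from Lemma 5. Put

$$\bar\lambda:=N_k\sum_\omega\lambda^\omega,\qquad\psi:=\Big(N_k^2\sum_\omega1/\psi^\omega\Big)^{-1},\qquad\Psi:=\psi P .$$

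Then $\bar\lambda*\Psi\le P$. By Jensen's inequality, $\Psi$ has mass at least $N_k^{-3}k^{-C}$. Choose $\tau\ge0$ with $\lambda^0+\tau\equiv\bar\lambda$, and define

$$Q:=P-\bar\lambda*\Psi+(\lambda^0+\tau)*\Psi .$$

The last two terms give the same image measure under each $D(z)$, and $Q\ge\lambda^0*\Psi\ge0$. Hence $Q$ is a probability law that is $1$-equivalent to $P$. Under $Q$, a $k$-filament is present with probability at least $N_k^{-3}k^{-C}$.

Take $k=k_02^\ell$, with $k_0$ large and fixed. Let $\beta:=1$ if $m\ge3$ and $\beta:=3$ if $m=2$. After adding Poisson points outside $B(0,N_k)$, we obtain laws $Q_\ell$ on balls of radius $r_\ell=\exp(C\ell^\beta)$ that contain a $k_02^\ell$-filament with probability at least $1/r_\ell$. Let $\Phi$ be the process built from them in Section 3.1.

Put $\ell:=\lfloor(c\log L)^{1/\beta}\rfloor$, with $c$ so small that $r_\ell\le L^{1/10}$. The number of balls of radius $r_\ell$ centered in $B(0,L/2)$ is Poisson with mean of order $L^mr_\ell^{-2m}$. By (3.1) and Markov's inequality, at least half of them are kept, with probability tending to one. Given the balls, the kept ones contain filaments independently. Since $L^mr_\ell^{-2m-1}\to\infty$, we obtain $\Lambda_L(\Phi)\ge2^\ell$ with probability tending to one. This is the asserted bound.

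For $\mathcal H$, discretize $a$ and $u$. A $k$-filament in $B(0,L)$ forces a point into each of $k$ disjoint balls of radius $\varepsilon/2$, for one of at most $C(Lk)^m$ systems of such balls. The probability of this is at most $C(Lk)^me^{-ck}$, which tends to zero for $k=\lceil C\log L\rceil$ with $C$ large. $\square$

### 3.3 The cube and the sphere

Here we combine reflections with an idea from the classical quasi-Poisson examples: use more cells than a test set can cut.

*Proof of Theorem 4.* Choose $p(m+2)+1$ points of $\mathbb R^m$, no $m+2$ of which lie on a common sphere or hyperplane. This condition says that certain determinants with rows $(1,x,|x|^2)$ do not vanish. So there are small disjoint closed balls around the points such that no sphere or hyperplane meets $m+2$ of them.

Scale this arrangement by $n^{-1/m}$, and place at least $cn$ disjoint copies in the cube. Call each ball a *cell* and each copy a *group*. For $\mathcal S^m$, transfer the cells by inverse stereographic projection. They become caps of mass of order $1/n$, and the boundary of any ball still meets at most $m+1$ cells of a group.

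Suppose a cell with center $a$ contains exactly $m$ sample points $y_1,\dots,y_m$, listed by increasing distance from $a$. Its *sign* is the sign of $\det(y_1-a,\dots,y_m-a)$ in the cube, and of $\det(a,y_1,\dots,y_m)$ on the sphere. All other cells have sign zero. Reflecting the contents of a cell in a hyperplane through $a$ reverses its sign. On the sphere, such hyperplanes are always taken through the origin.

Let $\chi_G$ be the product of the signs in the group $G$. Let $\tau_n$ be the map that, in each group with $\chi_G=-1$, reflects the contents of the first cell in a fixed hyperplane through its center. Define $Q_n$ as the image of $P_0^n$ under $\tau_n$. Its density is

$$\prod_G(1+\chi_G).$$

(a) Expand this product. We show that each nonconstant term is orthogonal to the variables in question. Fix a group $G$ occurring in the term, and condition on those sample points that serve as centers.

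Given $m-1$ centers, some hyperplane contains them and the center of the first cell of $G$. Reflect the contents of this cell in it. This preserves the conditional law and all distances from the centers, and it changes the sign of the term. This proves the first assertion.

For the second, an event $\{R_{i_jk_j}\le r_j,\ j\le p\}$ is determined by the counts in $p$ balls. At most $p(m+1)$ cells of $G$ meet their boundaries, and at most $p$ cells contain a center. Reflecting the contents of a remaining cell preserves the conditional law and the event, and again changes the sign of the term.

(b) The null variance $\sigma_n^2$ is asymptotic to a positive multiple of $n$ by Theorem 2 of [10]. For the cube, Theorem 3.2 of [17] gives the same limit as for the sphere. By (a), the mean and variance under $Q_n$ equal their null values.

Truncate all $R_{ik}$ at $\rho_n:=((\log n)^2/n)^{1/m}$. By binomial tail bounds and (a), this changes the statistic by $o(1)$ in $L^2$. Let $W$ be the truncated statistic composed with $\tau_n$. It is a function of i.i.d. points, and a sum of scores bounded by $C(\log n)^{2\alpha}$. For large $n$, each score depends only on the points within distance $2\rho_n$. Hence joining points at distance at most $4\rho_n$ is a symmetric interaction rule for $W$ in the sense of Chatterjee [7].

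Theorem 2.5 of [7] then bounds the Wasserstein distance between the standardized $W$ and the standard normal law by

$$C\sqrt n\,\sigma^{-2}(\mathbb EM^8)^{1/4}(\mathbb E\delta^4)^{1/4}+\tfrac n2\,\sigma^{-3}\,\mathbb EM^3 .$$

Here $\sigma^2=\operatorname{Var}W\sim\sigma_n^2$, and $M$ is the largest change caused by resampling one point. The variable $\delta$ is one plus the degree of a given point in a sample of size $n+4$. By binomial tail bounds, the moments of $M$ and $\delta$ grow at most like powers of $\log n$. So the bound tends to zero. Omitting $\tau_n$ gives the same limit under $P_0^n$.

(c) Reject if no group has $\chi_G=-1$. This test has power one. Its level is $\mathbb E\,2^{-Z}$, where $Z$ is the number of groups with $\chi_G\ne0$ under $P_0^n$. We have $\mathbb EZ\ge cn$, and moving one point changes $Z$ by at most $2$. The bounded differences inequality now gives $\mathbb E\,2^{-Z}\le e^{-cn}$. $\square$

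### 3.4 General manifolds

Without reflections, we use a differential operator that annihilates everything the centers can see. A similar device shows that projections in the directions of an algebraic cone do not determine a measure (see [5]).

*Proof of Theorem 5.* Work in a chart on which $f_0$ is bounded away from zero. Let $H$ be the span of the $d$ ambient coordinate functions and $|x|^2$. For each $z$, the function $|x-z|^2-|z|^2$ belongs to $H$. For $h=(h_1,\dots,h_{m-1})\in H^{m-1}$, define a continuous vector field by

$$L_h\phi:=\det(\nabla h_1,\dots,\nabla h_{m-1},\nabla\phi).$$

Let $\phi\in C_c^1$ and $F\in C^1(\mathbb R^{m-1})$. Then $F(h)L_h\phi=L_h(F(h)\phi)$ is the Jacobian of a map with one compactly supported component. Hence

$$\int F(h)\,L_h\phi\,dy=0 .\tag{3.3}$$

Let $L_1,\dots,L_N$ be a basis of the span of all $L_h$. Then $1\le N\le\binom{d+1}{m-1}$. The functionals $L\mapsto\langle L(y),\xi\rangle$ span the dual space, so $N$ of them form a basis of it. By continuity their base points can be taken distinct. Consequently there are $\phi_1,\dots,\phi_N\in C_c^1$ with disjoint supports such that

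$$\kappa(y_1,\dots,y_N):=\det\big(L_j\phi_i(y_i)\big)_{i,j\le N}$$

is not identically zero.

Suppose $L_h=\sum_j\omega_jL_j\neq0$. For any $F_1,\dots,F_N$, equation (3.3) shows that the matrix $\big(\int F_i(h)L_j\phi_i\,dy\big)_{i,j}$ annihilates $\omega$. Its determinant therefore vanishes:

$$\int\kappa(y)\prod_iF_i(h(y_i))\,dy=0 .\tag{3.4}$$

The tuples $h$ with $L_h\ne0$ are dense, because $h\mapsto L_h$ is a nonzero polynomial map. So (3.4) holds for all $h$. Thus the signed measure $\kappa\,dy$ has zero image under the map recording the distances from any $m-1$ centers. By (3.3) with $F=1$, it also integrates to zero in each variable.

Let $\tilde\kappa$ be its density with respect to the volume measure on $\mathcal M^N$. It is bounded and has compact support. For small $\delta>0$,

$$f_0^{\otimes n}+\delta\,\mathrm{Sym}\big(\tilde\kappa\otimes f_0^{\otimes(n-N)}\big)$$

is a symmetric probability density with the required distance laws, where $\mathrm{Sym}$ averages over permutations. Its $N$-point marginal differs from $f_0^{\otimes N}$ by $\delta\binom nN^{-1}\mathrm{Sym}\,\tilde\kappa$. This is nonzero because the $\phi_i$ have disjoint supports. $\square$

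## 4 Conclusions and open problems

For stationary alternatives in $\mathbb R^m$, distance sequences identify complete spatial randomness exactly when $m$ centers are used jointly. With one center and isometry invariance, they capture all correlations up to order three. In dimension two and higher they can still miss filaments far longer than those of a Poisson process. None of this conflicts with the results of [10] for independent observations. It shows that power against a particular cluster model does not extend to dependent alternatives in general, however $\alpha$ and $J$ are chosen.

Several questions remain open. We do not know whether filaments of polynomial length can be hidden in the plane. Nor do we know whether a process that is $1$-equivalent to $\mathcal H$ can have an infinite cluster at an arbitrarily small connection radius. Theorem 1(a) uses fixed centers, and we have not determined whether the distance sequence of the typical point alone suffices on the line. Finally, Theorem 5 relies on the fact that squared Euclidean distances span a finite-dimensional space. For geodesic distances on a generic Riemannian manifold the answer may be different.
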